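# Weighted Facilities with Exact Budgets: A Quasi-Polynomial Constant-Factor Approximation for Any Fixed Number of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-median and $k$-mean clustering with weighted facilities. The distance to a facility is multiplied by its weight, there are $t$ distinct weights, and at most $k_i$ facilities may have the $i$th weight. For every fixed $t$, we give a randomized constant-factor approximation that runs in quasi-polynomial time and exceeds no budget. It works in any metric space and for budgets of any size, and its factor is $2^{O(t)}$. With the same factor, it can also satisfy exactly a polylogarithmic number of linear constraints on facilities and outliers, provided their coefficients are polynomially bounded nonnegative integers. The main tool turns a random clustering procedure that is lossless in expectation into one that preserves an integer vector exactly.

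## 1 Introduction

Feldman, Fiat and Sharir [8] used *weighted facilities* to construct coresets for lines and flats, and noted that such facilities also arise in location problems. Coresets have since settled the case of a small number $k$ of weighted facilities [9]. They cannot settle the case of large $k$, because their size must be exponential in $k$ even for points on a line [12].

For an example with large $k$, suppose that we must station $k_1$ helicopters, $k_2$ ambulances and $k_3$ bicycles so as to minimize the total response time. Each vehicle is a facility whose weight is the inverse of its speed. Losing a single vehicle can raise the cost by an arbitrarily large factor, so meeting the budgets approximately does not solve the problem.

**Weighted facilities with budgets.** Let $P$ be a set of clients and $\mathcal F$ a set of candidate facilities, located in a metric space. Several of them may share a location. Let $V$ be their disjoint union, and let $n\ge\max\{|V|,2\}$. Each $f\in\mathcal F$ has a weight $W(f)\in\{W_1,\dots,W_t\}$, where $0<W_1<\dots<W_t$. It has *type* $i$ if $W(f)=W_i$.

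A *solution* is a set $X\subseteq\mathcal F$ of open facilities together with a set $O\subseteq P$ of outliers. For an integer $z\ge1$, its cost is
$$\sum_{p\in P\setminus O}\ \min_{f\in X}\big(W(f)\operatorname{dist}(p,f)\big)^z .$$
Without outliers, $z=1$ and $z=2$ give the functions $\nu'$ and $\mu'$ of [8] for unweighted clients.

To express constraints, we give each $x\in V$ a *label* $\ell(x)\in\{0,\dots,n\}^g$. The label of a solution is $\sum_{x\in X\cup O}\ell(x)$. For instance, $t$ coordinates can count the facilities of each type, and another can count the outliers.

**Results.** Given an attainable label $b$, we find a solution with label exactly $b$ whose cost is within a factor $2^{O(zt)}$ of the best such solution (Theorem 3.3). The algorithm is randomized. For fixed $t$ and $z$ it takes $2^{(g\log n)^{O(1)}}$ time. Inequality constraints are handled by trying all labels that satisfy them.

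For fixed $t$, we thus obtain quasi-polynomial constant-factor approximations for the following problems, and for any combination of them.

**P1** *Weighted-facility median/mean:* Open at most $k_i$ facilities of weight $W_i$, for each $i$. This includes facilities placed anywhere in $\mathbb R^d$, for any $d$, since moving each facility to its nearest client at most doubles its distance to any client.

**P2** *Restricted facility location:* Give each type its own permitted locations. Impose also $(\log n)^{O(1)}$ quotas, knapsack constraints or equations on the open facilities, with polynomially bounded nonnegative integer coefficients.

**P3** *Outliers in classes:* Give each of $(\log n)^{O(1)}$ classes of clients, possibly overlapping, its own outlier budget.

The factor does not depend on the number of constraints. Its constants are large and have not been optimized. We do not obtain polynomial running time, or a factor independent of $t$.

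**Related Work.**

**P1** Replacing the sum by a maximum gives the non-uniform $k$-center problem of Chakrabarty, Goyal and Krishnaswamy [5]. They showed that a constant factor is NP-hard to achieve for unbounded $t$, and conjectured that it is achievable for fixed $t$. This was proved for $t=3$ [14], for $t=4$ [13], and recently for every fixed $t$ by Inamdar, Lochet and Panolan (see [4]). In that problem each type acts at one radius. Under a sum, every type acts at many radii at once.

For the median, a random tree embedding [7] followed by dynamic programming gives an $O(\log n)$ factor for fixed $t$. We know of no published constant factor with exact budgets for general fixed $t$, even in quasi-polynomial time.

**P2–P3** For one weight and one outlier budget, polynomial-time constant factors are due to Chen [6] and to Krishnaswamy, Li and Sandeep [16]. For one weight and several knapsack and covering constraints, Gupta, Moseley and Zhou [11] round the linear relaxation until few fractional facilities remain.

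**Why exact exchanges?** We construct nested partitions of $V$ on which dynamic programming can solve the problem. A partition may separate clients from their facilities. We compensate by changing the solution, so that it relies less on the separated facilities and more on those that the partition makes newly available.

Suppose that clusters are formed around random pivots, chosen in proportion to given masses. A symmetry argument shows that the expected mass that loses service equals the expected mass that gains it. This balances one linear quantity on average, whereas we need exact equality of integer vectors.

We close this gap in two steps. First, if a list of integer vectors looks symmetric under negation to a certain quasi-polynomial family of tests, then almost all of the list sums to exactly zero. Second, all these tests can be passed by changing the masses only polylogarithmically many times, and each change can be guessed.

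Section 2 develops this tool and uses no geometry. Section 3 applies it three times at each distance scale, and proves the main theorem.

## 2 Exact Exchanges

Fix positive integers $D$ and $N$, and put $\mathcal D=\{-N,\dots,N\}^{D+1}$.

### 2.1 Large zero-sum sublists

For a list of vectors, let $\operatorname{del}(\cdot)$ be the least number of terms whose deletion leaves a list with sum zero. The empty list is allowed.

**Lemma 2.1.** *For $0<\zeta\le1/2$ there is an integer $R=O(\zeta^{-2}D\log(2DN/\zeta))$ such that, for all $x_1,\dots,x_R\in\mathcal D$ and independent uniform signs $s_1,\dots,s_R$,*
$$\mathbb E\operatorname{del}(s_1x_1,\dots,s_Rx_R)\le\zeta R .$$

*Proof.* We use Kleitman's theorem [15]: a subset of $\{-1,1\}^R$ with Hamming diameter at most $2\rho<R$, for an integer $\rho$, has at most $\sum_{j\le\rho}\binom Rj$ elements.

Take $R\ge8/\zeta$, and choose $\rho$ with $(1-\zeta/2)R\le2\rho\le(1-\zeta/4)R$. Call a sign vector *bad* if it gives $\operatorname{del}>\zeta R/2$. If $s$ and $s'$ give the same sum, then the terms $s_jx_j$ with $s_j\ne s'_j$ sum to zero. Hence the bad vectors with any given sum have diameter at most $2\rho$. By Kleitman's theorem and Hoeffding's inequality, there are at most $2^Re^{-\zeta^2R/32}$ of them.

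There are at most $(2RN+1)^{D+1}$ possible sums. For a suitable $R$ of the stated order, at most a $\zeta/2$ fraction of the sign vectors are therefore bad. □

For $\mathbf y\in\mathcal D^{R-1}$, define
$$\psi_{\mathbf y}(x)=\frac{\operatorname{del}(\mathbf y,-x)-\operatorname{del}(\mathbf y,x)}{R}.$$
This is an odd function from $\mathcal D$ to $[-1,1]$.

**Lemma 2.2.** *Let $x_1,\dots,x_m\in\mathcal D$ and $\theta\ge0$. If $\sum_j\psi_{\mathbf y}(x_j)\ge-\theta$ for every $\mathbf y$, then*
$$\operatorname{del}(x_1,\dots,x_m)\le\zeta m+R\theta/2+2R^2 .$$

*Proof.* We may assume $m\ge R$. Draw $R$ terms of the list independently and uniformly. Let $E_j$ be the expected value of $\operatorname{del}$ when the first $j$ of them receive random signs. Conditioning on the other terms $\mathbf y$, and averaging over the $j$th term $x$, gives
$$E_j-E_{j-1}=\tfrac R2\,\mathbb E\,\psi_{\mathbf y}(x)\ge-\frac{R\theta}{2m}.$$
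By Lemma 2.1, $E_0\le\zeta R+R^2\theta/(2m)$.

Drawing without replacement changes the distribution by at most $R^2/m$ in total variation, and so changes the expectation by at most $R^3/m$. Split the list at random into $\lfloor m/R\rfloor$ groups of size $R$. Delete the leftover terms, and make each group sum to zero. The expected number of deletions is at most $\zeta m+R\theta/2+R^2+R$. □

### 2.2 Steering a fair procedure

**Sites and options.** There are at most $n$ *sites*. Each site $u$ has a set $A_u$ of *needy* options and a set $I_u$ of *idle* options, and $I_u$ is nonempty whenever $A_u$ is. Each option $o$ has a vector $\sigma(o)\in\{0,\dots,N\}^D$. A needy option also has a *load* $\lambda(o)\in\{1,\dots,n\}$. The algorithm knows these data.

Some sites have a *current* option, and are called needy or idle accordingly. Some needy sites are *protected*. The current options and the protected sites are hidden from the algorithm.

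**Fair procedures.** A *procedure* runs in steps. Each step receives nonnegative *masses* $w(u)$ for the sites. It makes a random choice, whose distribution depends only on $w$ and on the earlier choices. This choice *handles* a nonempty set of previously unhandled sites. The procedure ends when all sites are handled.

The procedure is *fair* if we can attach to each step a set $L$ of protected sites and a set $G$ of idle sites, all handled in that step, such that
$$\mathbb E\,w(G)\ge\mathbb E\,w(L)\tag{2.1}$$
for every past and every $w$. These sets may depend on the hidden data, on $w$, and on the choices made so far. We call their sites *lost* and *gained*.

An *exchange* gives idle options to some lost sites and needy options to some gained sites, without changing the sum of the current vectors.

**Theorem 2.3.** *Let $0<\varepsilon\le1$, and write $\mathrm{poly}$ for a polynomial in $D,\log N,\log n$ and $1/\varepsilon$. There is an $\eta\ge1/\mathrm{poly}$ with the following property. Suppose that a procedure is fair, that the protected sites have total load at most $M$, and that no step can handle protected load more than $\eta M$. Then, with probability at least $2^{-\mathrm{poly}}$, the run produced by* STEER *admits an exchange in which the lost sites that remain needy have total load at most $\varepsilon M$.*

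To define STEER, round all loads down to powers of two. This leaves at most $H=\lfloor\log_2n\rfloor+1$ values. Put $\zeta=\varepsilon/20$, take $R$ from Lemma 2.1, and put $\kappa=\varepsilon/(100HR)$.

A *move* replaces an idle option of a site by a needy one, or conversely. Its load is that of the needy option. Its vector is the change in $\sigma$, extended by a last coordinate equal to $+1$ in the first case and $-1$ in the second.

A *test* is a pair $(\mathbf y,\lambda)$. On a move with vector $x$, its value is $\psi_{\mathbf y}(x)$ if the move has load $\lambda$, and zero otherwise. Reversing a move negates this value. Let $T=H|\mathcal D|^{R-1}$ be the number of tests, and put
$$\tau=\lceil\ln T\rceil,\qquad \eta=\frac{\kappa^4}{50\tau},\qquad q=\big\lceil2\kappa^{-2}\ln(4H|\mathcal D|)\big\rceil .$$

Every convex combination of tests is within $\kappa$, on all moves, of an average of $q$ tests. This follows by sampling, Hoeffding's inequality and a union bound, as in [17]. Such an average $\phi$ defines the masses
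$$w(u)=\max\Big\{0,\ \max_{\substack{o\in A_u\\ \lambda(o)\le\eta M}}\ \min_{o'\in I_u}\ \lambda(o)\big(\phi(o'\to o)-2\kappa\big)\Big\}.\tag{2.2}$$
In particular, $0\le w(u)\le\eta M$.

**Algorithm** STEER$(\mathcal P,M,\varepsilon)$
**Input:** The options of the sites, a procedure $\mathcal P$, and parameters $M,\varepsilon$.
**Output:** A complete run of $\mathcal P$.

```
1  while some site is unhandled
2     do φ ← the average of q independent uniformly random tests
3        w ← the masses (2.2) defined by φ
4        m ← a uniformly random integer in {1,…,n}
5        perform m steps with masses w (fewer if the procedure ends)
```

*Proof of Theorem 2.3.* The case $M=0$ is trivial. We describe an ideal run that knows the hidden data and proposes moves. It follows Blackwell's approachability strategy [3], using exponential weights [10]. No move is executed until the run has ended.

The *score* of a move under a test, or under a combination of tests, is its load times the value of the test. The ideal run has phases. At the start of a phase, give each test the weight $e^{-\beta S}$, where $S$ is its total score on the moves proposed so far and $\beta=\tau/(\kappa M)$. Let $\bar\phi$ be the resulting convex combination. Choose an average $\phi$ of $q$ tests within $\kappa$ of $\bar\phi$.

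Use the masses defined by $\phi$ until the phase has handled protected load at least $\eta M$, or the procedure ends. A phase handles protected load at most $2\eta M$, and there are at most $2/\eta$ phases.

Let $Y$ be the gained mass minus the lost mass in a phase. The phase has at most $n$ steps, so (2.1) gives $\mathbb EY\ge0$. Also $Y\le n\eta M$. Hence, for any past,
$$\Pr[Y\ge-\kappa\eta M]\ge\frac{\kappa}{n+\kappa}.$$
With probability at least $(\kappa/2n)^{2/\eta}$, this event occurs in every phase. STEER reproduces any ideal outcome with at least $(nT^q)^{-2/\eta}$ times its ideal probability. It therefore suffices to find an exchange when the event occurs in every phase.

*Proposing moves.* Consider one phase, and compute scores under $\bar\phi$. By (2.2) and oddness:

- Each lost site $u$, of load $\lambda$, has a move to an idle option with score at least $-w(u)-3\kappa\lambda$.
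- Each gained site with $w(u)>0$ has a move to a needy option, of some load $\lambda\le\eta M$, with score at least $w(u)+\kappa\lambda$.

Propose a move of the first kind for every lost site. Then propose moves of the second kind, one per site, until their total score reaches $2\eta M$ or none remain.

If the score reaches $2\eta M$, the total score of the phase is nonnegative. Otherwise it is at least $Y-6\kappa\eta M\ge-7\kappa\eta M$. The moves of the second kind score at most $3\eta M$ in total. Thus the total load proposed in the phase is at most $B=5\eta M/\kappa$.

*Passing all tests.* Since $\beta B\le1$, a phase multiplies $\sum e^{-\beta S}$ by at most $1+7\beta\kappa\eta M+\beta^2B^2$. At the end, every test therefore satisfies
$$S\ge-\frac\tau\beta-\frac2\eta\big(7\kappa\eta M+\beta B^2\big)=-16\kappa M .$$

*Selecting the exchange.* Apply Lemma 2.2 to the moves of each load $\lambda$, with $\theta=16\kappa M/\lambda$. Execute the moves that are not deleted. Their vectors sum to zero, so they form an exchange. The last coordinate shows that equal loads move in the two directions, so the executed moves have total load at most $2M$.

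Let $E$ be the deleted load. Since $\lambda\le\eta M$ and $R\eta\le\kappa$,
$$E\le\zeta(E+2M)+H(8R\kappa+2R^2\eta)M\le\zeta E+\varepsilon M/5 .$$
Thus $E\le\varepsilon M/2$. Undoing the rounding of the loads at most doubles this bound. □

## 3 Hierarchies for Weighted Facilities

### 3.1 Plans and stages

Put $\Delta=4000$, $c=4\Delta$ and $C=c^t$. Let $J$ be the least integer with $C^J>2Cn^2$, so that $J=O(\log n)$. Put $\varepsilon=1/(6tJC^z)$.

**Plans.** A *plan* is a solution in which each client that is not an outlier has a *deadline* $a\in\{0,\dots,J\}$. Such a client pays $C^{za}$, and the *charge* of the plan is the total payment.

The vector $\sigma$ of a plan consists of its label and its charge. It is additive over disjoint subsets of $V$. We use Section 2 with $D=g+1$ and $N=nC^{zJ}$.

**Stages.** There is a *stage* $(i,a)$ for each $1\le i\le t$ and $0\le a<J$. Its radius is
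$$r(i,a)=c^{\,t-i}\,C^{\,a+\lceil\log_C(1/W_i)\rceil}.$$
The radii are distinct powers of $c$. They increase with $a$, decrease with $i$, and satisfy
$$C^a\le W_i\,r(i,a)\le C^{a+2}.\tag{3.1}$$

We start with the partition of $V$ into singletons, and perform the stages in increasing order of radius. Stage $(i,a)$ coarsens the partition into parts of diameter at most $\Delta r(i,a)$. It also names some facilities of type $i$ as *anchors*. From then on, we consider only plans that open these anchors.

A client with deadline $a$ is *settled* if, for some $i$, one of the following holds:

- Stage $(i,a)$ is complete, and the client's part in that stage contains an open facility of type at most $i$.
- The client is within distance $\Delta r(i,a)$ of an anchor of stage $(i,a)$.

Other clients with deadlines are *unsettled*. By (3.1), a settled client costs at most $(\Delta C^2)^z$ times its payment. Whether a client is settled depends only on the restriction of the plan to its current part.

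The *signature* of a plan on a union of current parts records its vector $\sigma$, its smallest open type, and the number of unsettled clients with each deadline.

**Lemma 3.1.** *For any union of current parts, all attainable signatures, together with a plan for each, can be computed in time $(N^{g+1}n^{J+1}t)^{O(1)}$.*

*Proof.* Work upward through the partitions. At singletons, list the possible choices, taking the anchors into account. To join two sets, add their vectors and counts, and take the smaller open type. After forming a part of stage $(i,a)$, set the count for deadline $a$ to zero if the smallest open type is at most $i$. □

**Witnesses.** Let $p$ be an unsettled client with deadline $a$. A *witness with slack $s$* for $p$ is an uncompleted stage $(j,a)$, together with an open facility of type at most $j$ within distance $r(j,a)+s$ of $p$. A plan is *$s$-promising* if every unsettled client has such a witness.

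### 3.2 The construction of one stage

Fix a stage $(i,a)$, and measure distances in units of $r(i,a)$. The current parts have diameter at most $1$. Choose a representative in each part, and measure distances between parts at their representatives.

A set is *supplied* if it contains an open facility of type $i$. A plan on a union of parts is *admissible* if it has no open facility of type less than $i$, and no unsettled client with deadline less than $a$.

An admissible plan is *needy* if it is not supplied and has unsettled clients with deadline $a$. Their number is its load. All other admissible plans are *idle*. An idle plan that is not supplied is *neutral*.

The options of a site are its admissible plans, one for each signature. We can make any needy option idle by *postponing* it, that is, by giving deadline $a+1$ to its unsettled clients with deadline $a$.

We use three procedures. In the first two, the sites are the current parts. A choice proportional to masses that are all zero is made uniformly.

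**PIVOT.** Choose an unhandled site $v$ with probability proportional to its mass, and call it a *pivot*. Handle every unhandled site $u$ within distance $8$ of $v$, and set $\pi(u)=v$. This is a weighted form of the pivot rule of [1].

The *core* of a pivot consists of all sites within distance $4$ of it. The cores are disjoint. When PIVOT ends, form a *cluster* $K_v$ for each pivot $v$. A site in the core of $v$ joins $K_v$, and a site $u$ in no core joins $K_{\pi(u)}$.

All points of $K_v$ are within distance $9$ of $v$. For $u\in K_v$, the pivot $\pi(u)$ is either $v$ or an earlier pivot within distance $12$ of $v$.

**LINK.** Handle all sites of the next cluster $K_v$. Choose one of them, $u$, with probability proportional to its mass. Make $K_{\pi(u)}$ the parent of $K_v$, unless $\pi(u)=v$. This arranges the clusters in a rooted forest.

**CUT.** The sites are now the clusters. Divide the forest into layers of $32$ consecutive levels. A *block* is a connected component of a layer. Each block consists of four *bands*, possibly empty, whose levels we number $0,\dots,7$ from the top.

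Each step handles one block. A node is *heavy* if its mass is at least the total mass of its children. A node is *cuttable* if it lies at level $3$, $4$ or $5$ of its band, and either it is not heavy or both its parent and its grandparent are heavy. Choose one of the four bands uniformly, and detach its cuttable nodes from their parents.

**Algorithm** STAGE$(i,a)$
**Input:** The partitions and anchors constructed so far.
**Output:** The next partition, and the anchors of stage $(i,a)$.

```
1  for procedure ← PIVOT, LINK, CUT
2     do M ← a uniformly random integer in {0,…,n}
3        add a uniformly random set of at most 1/η facilities
            of type i to the anchors
4        compute the options of the sites, using Lemma 3.1
5        STEER(procedure, M, ε)
6  return one part for each component of the remaining forest
```

Every downward path through levels $3,4,5$ of a band contains a cuttable node: if its three nodes are all heavy, the lowest is cuttable. Every downward path with $64$ nodes passes through a whole block. Thus each new part has diameter at most $2\cdot63\cdot12+18<\Delta/2$. The points handled in one step of any of the three procedures also have diameter less than $\Delta/2$.

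**Lemma 3.2.** *Suppose that, before stage $(i,a)$, there is an $r(i,a)$-promising plan of charge $U$, where $(1+\varepsilon C^z)^3U<C^{zJ}$. With probability at least $2^{-\mathrm{poly}}$, after the stage there is a $c\,r(i,a)$-promising plan with the same label and with charge at most $(1+\varepsilon C^z)^3U$.*

*Proof.* We modify the given plan after each procedure. These modifications occur only in the analysis.

Let $X_{\le j}$ be the set of open facilities of type at most $j$. Define
$$\gamma(x)=\min_{j<i}\big(\operatorname{dist}(x,X_{\le j})-r(j,a)\big),$$
where an empty minimum is infinite. For a set, let $\gamma$ be the minimum over its points. We have $\gamma(y)\ge\gamma(x)-\operatorname{dist}(x,y)$. We will only replace admissible plans by admissible plans, so $\gamma$ stays fixed throughout the stage.

At the start of the stage, the following holds.

**(a)** *A part with $\gamma>1$ is admissible. If it is needy, there is a supplied part within distance $4$.*

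Indeed, an open facility of type less than $i$ has $\gamma<0$. Let $p$ be an unsettled client of the part, with deadline $a'\le a$ and witness stage $(j,a')$. If $j<i$, then $\gamma(p)\le1$, which is impossible. So $j\ge i$, and the order of the stages forces $(j,a')=(i,a)$. The witness facility is then within distance $2$ of $p$, and it has type $i$ because $\gamma(p)>1$. This proves (a).

*Applying Theorem 2.3.* In the $h$th procedure, $h=1,2,3$, protect the needy sites with $\gamma>h\Delta$. Call their unsettled clients with deadline $a$ protected as well. Let $M$ be the number of all clients with deadline $a$.

Each protected client has an open facility of type $i$ within distance $30$. For the three procedures, this follows respectively from (a), and from (b) and (c) below.

While some protected client has more than $\eta M$ protected clients within distance $\Delta/2$, make its nearby facility an anchor. This settles all those clients, so it happens at most $1/\eta$ times. Afterwards no step can handle protected load more than $\eta M$. Lines 2–3 guess $M$ and these anchors with probability at least $(n+1)^{-1-1/\eta}$.

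We show below that each procedure is fair. When STEER succeeds, we execute the exchange of Theorem 2.3 and postpone the lost sites that are still needy. All lost sites are then idle, and the label is unchanged. The charge was at least $MC^{za}$, and grows by at most $\varepsilon MC^{z(a+1)}$. It therefore grows by a factor of at most $1+\varepsilon C^z$.

***(i)*** PIVOT. If the pivot is neutral, declare the protected sites handled in this step lost. If the pivot is protected, declare the neutral sites handled in this step gained.

Both expectations in (2.1) equal $\sum w(u)w(v)$ divided by the total unhandled mass, or zero if that mass vanishes. The sum is over the unhandled pairs within distance $8$ in which $u$ is protected and $v$ is neutral. So the procedure is fair.

Consider a gained site, or a protected site that is not lost. Its pivot has $\gamma>1$ and is not neutral. By (a), the core of that pivot is supplied. No supplied site is modified, so after the modification:

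**(b)** *For every needy site $u$ with $\gamma(u)>\Delta$, the core of $\pi(u)$ is supplied.*

***(ii)*** LINK. If the chosen site is neutral, declare the protected sites of its cluster lost. If it is protected, declare the neutral sites of its cluster gained. The same symmetry proves fairness.

In a cluster containing a protected site, all sites have $\gamma>\Delta$. If the chosen site there is not neutral, then (b) shows that the cluster or its parent is supplied. Again no supplied site is modified. A needy cluster is not supplied and contains a needy site, so after the modification:

**(c)** *Every needy cluster with $\gamma>2\Delta$ has a supplied parent.*

***(iii)*** CUT. Fix a band, and let $S$ be its set of protected cuttable nodes. Every node within three edges of $S$ has $\gamma>2\Delta$. Such a node is admissible, and (c) applies to it. Define three sets:

- $G_1$ consists of the children of the nodes of $S$ that are not heavy.
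- $G_2$ consists of the parents of those heavy nodes of $S$ whose grandparent is not neutral.
- $G_3$ consists of the neutral grandparents of heavy nodes of $S$.

All these nodes are idle. For $G_1$ this follows from (c), since their parents are not supplied. The nodes of $G_2$ are supplied, and those of $G_3$ are neutral.

A heavy node of $S$ has a heavy parent and a heavy grandparent. The definition of heaviness therefore gives
$$w(S)\le w(G_1)+w(G_2)+w(G_3).$$
Call the set of largest mass among $G_1,G_2,G_3$ the *reserve* of the band.

Declare the set $S$ of the chosen band lost, and the reserves of the other three bands gained. A band contributes $w(S)/4$ to the expected loss, and at least $\frac34\cdot\frac13w(S)$ to the expected gain. So CUT is fair.

Here the exchange may close facilities of type $i$. We claim that every gained node shares its final component with a supplied node that is not gained, and hence is not modified. No edge inside the band of a gained node is cut, so it suffices to find such a node within the band.

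- If the reserve is $G_1$, each gained node has a supplied grandparent in the band.
- If it is $G_2$, the parent of each gained node is supplied or needy. By (c), the gained node has a supplied parent or grandparent in the band.
- If it is $G_3$, each gained node has a supplied child, which is not in $G_3$.

In the first two cases, follow these ancestors upward until one is not gained. This proves the claim.

A protected node that is not lost stays attached to its supplied parent. If that parent is gained, the claim applies to it. After the modification we therefore have:

**(d)** *Every needy cluster with $\gamma>3\Delta$ lies in a supplied new part. So does every cluster that was supplied before* CUT.

Every site modified during the stage was handled together with a protected site. Its points were therefore within distance $\Delta/2+30$ of an open facility of type $i$. The first two modifications keep such facilities open. By (d), *every point of a modified site ends within distance $2\Delta$ of an open facility of type $i$.*

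*The new witnesses.* Let $p$ be unsettled at the end of the stage, with deadline $a'$. The bound on the charge gives $a'<J$.

Suppose that $a'=a$. If the cluster of $p$ had $\gamma>3\Delta$, it would be supplied or needy, and (d) would show that $p$ is settled. Hence $\gamma(p)\le3\Delta+18\le c$. This gives a witness at a later stage $(j,a)$ with $j<i$.

Suppose that $a'\ne a$ and that $p$ lies in a modified site. Admissibility gives $a'>a$. The later stage $(i,a')$, with the nearby facility of type $i$, is a witness.

Otherwise, $p$ had a witness before this stage, consisting of a later stage $(j,a')$ and a facility $f$. If $f$ is still open, keep this witness. If not, $f$ lay in a modified site, so its type is at least $i$, and $j\ge i$. Replace $f$ by an open facility of type $i$ within distance $2\Delta$ of it. The slack becomes at most $1+2\Delta\le c$. □

### 3.3 The approximation algorithm

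**Theorem 3.3.** *Consider an instance in a metric space, with at most $n$ clients and candidates, $t$ distinct positive weights, and labels in $\{0,\dots,n\}^g$. Let $z\ge1$ be an integer. Let $b$ be the label of some solution of finite cost, and let $\mathrm{OPT}$ be the least cost of a solution with label $b$. A randomized algorithm finds, with probability at least $1/2$, a solution with label exactly $b$ and cost at most $2^{O(zt)}\,\mathrm{OPT}$. Its running time is*
$$\exp\big((2^{zt}g\log n)^{O(1)}\big).$$

*Proof.* If $\mathrm{OPT}>0$, let $\Lambda$ be the largest weighted distance paid by a client in an optimal solution. If $\mathrm{OPT}=0$, let $\Lambda=\delta/(4\Delta C^2)$, where $\delta$ is the least positive value of $W(f)\operatorname{dist}(p,f)$, or $1$ if there is none. Try all $O(n^2)$ possibilities for $\Lambda$, each time scaling the weights so that $\Lambda=n$.

Perform all $tJ$ stages. Then use Lemma 3.1 on $V$ to find a plan of least charge that has label $b$ and no unsettled clients, if one exists.

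For the analysis, take the optimal solution. Give each served client the least deadline $a$ such that $C^a$ is at least its weighted distance. By (3.1), this plan is $0$-promising. Its charge $U_0$ satisfies
$$U_0\le C^z\,\mathrm{OPT}+n,\qquad 2U_0\le2n(Cn)^z<C^{zJ}.$$

Since $(1+\varepsilon C^z)^{3tJ}\le e^{1/2}<2$, and consecutive radii differ by a factor of at least $c$, Lemma 3.2 applies to every stage in turn. If all stages succeed, we end with a promising plan of label $b$ and charge at most $2U_0$. No uncompleted stage remains, so this plan has no unsettled clients.

The plan that the algorithm finds has no larger charge. As $n\le\Lambda^z$, its cost is at most
$$2(\Delta C^2)^z\big(C^z\,\mathrm{OPT}+\Lambda^z\big).$$
If $\mathrm{OPT}>0$, then $\Lambda^z\le\mathrm{OPT}$, and this is at most $4(\Delta C^3)^z\,\mathrm{OPT}=2^{O(zt)}\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, it is less than $\delta^z$, so the cost is zero.

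Finally, $D=g+1$, $\log N=O(z(t+\log n))$, and $1/\varepsilon=2^{O(zt)}\log n$. Hence both the time of one trial and the inverse of its success probability are at most $\exp((2^{zt}g\log n)^{O(1)})$. Repeat the trial that many times, and return the cheapest solution found. □

It remains open whether, for fixed $t$ and $g$, a constant factor can be achieved in polynomial time.
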